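\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\bfseries}{\thesubsubsection.}{3pt}{}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fom}{\mathtt{fom}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Rates Assuming Growth Bounds Lift to a Method's Own Iterates, with Sharp Bounds at Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate lifting turns a convergence rate proved under a growth bound into a rate for the same method on general convex problems. Grimmer's lifting theorem for H\"older smooth objectives treats deterministic first-order methods and controls only an auxiliary projected point. We lift rates to the method's own iterates, allowing randomization, constraints, and derivatives of any order. The growth coefficient we obtain is optimal up to constants at every order. The matching examples show that the earlier theorem is false as stated for constrained problems. We repair it with a different auxiliary point at the cost of one logarithm, and prove that no output rule avoids this logarithm. Finally, we lift first-order rates in arbitrary norms with dimension-free constants, which gives oracle lower bounds under non-Euclidean quadratic growth.
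\end{abstract}

\section{Introduction}
An optimization method usually converges faster when the objective gap grows at least like $\alpha\,\dist(x,X_*)^p$ away from the solution set $X_*$; see~\cite{Bolte2017,Necoara2019}. Many methods therefore have two analyses, one with such a bound and one without. The classical reductions between these settings change the computation. Restarting converts general rates into rates under growth~\cite{Nest1985,Roulet2020,RenegarGrimmer,WuGrimmer}, and regularization goes the other way~\cite{AllenZhuHazan}.

Grimmer~\cite{Grimmer2019} observed that for nonsmooth problems nothing needs to change. A method that stays within distance $D$ of a minimizer $x_*$ cannot distinguish $f$ from
\begin{equation}\label{eq:max}
\max\{f(x),\ f_*+\epsilon\|x-x_*\|^p/D^p\}
\end{equation}
until it finds an $\epsilon$-minimizer. Replacing $\alpha$ by $\epsilon/D^p$ in the specialized rate thus gives a general rate. Since~\eqref{eq:max} is not smooth, the sequel~\cite{Grimmer2021}, which is the work closest to ours, handles H\"older continuous gradients through a convex envelope of upper models built along the trajectory. Its conclusion concerns a projected gradient step $x_k'$ taken from the iterate $x_k$, a shortcoming noted there. Its scope is limited to deterministic, Euclidean, first-order methods.

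\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
Setting & Point & Value of $\alpha D^p$ & Lifting & Optimality\\ \hline
First order, unconstrained & $x_k$ & $\epsilon$ & Thm.~\ref{thm:main} & Thm.~\ref{thm:sharp}(c), $s=2$\\
First order, constrained & $x_k$ & $\min\{\epsilon,L(\epsilon/G_1)^s\}$ & Thm.~\ref{thm:main} & Thm.~\ref{thm:sharp}(a)\\
Any order & $x_k$ & $\hat\epsilon$, see~\eqref{eq:hat} & Thm.~\ref{thm:main} & Thm.~\ref{thm:sharp}(a),(b)\\
First order, constrained & $\bar x_k$ & $\epsilon/\log(2+LD^s/\epsilon)$ & Thm.~\ref{thm:log} & Thm.~\ref{thm:sharp}(d)\\
Any norm, first order, $Q=\RR^n$ & $x_k$ & $\epsilon$ & Thm.~\ref{thm:norm} & --
\end{tabular}
\caption{The coefficient $\alpha$ to substitute into a specialized rate, up to constants, when that rate allows a constant factor of slack in the smoothness constant $L$. Here $s$ is the order of smoothness and $G_1$ bounds the gradient at nearly optimal points.}\label{tab:rates}
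\end{table}

\paragraph{Our Contribution.}
We determine which coefficient can be substituted for $\alpha$ (Table~\ref{tab:rates}). Theorems~\ref{thm:main} and~\ref{thm:growth} remove the auxiliary point and cover randomized methods of any order. For unconstrained first-order problems they keep the substitutions of~\cite{Grimmer2021} up to a constant. The price is that the specialized rate must hold for a slightly larger smoothness constant, and we show that this price is necessary. The proof smooths the maximum in~\eqref{eq:max}. Smoothed maxima are a standard way to glue convex functions~\cite{Azagra2013}; ours also preserves the optimal value and controls the H\"older constant independently of the dimension.

Under constraints, the substitution $\epsilon/D^p$ is not valid. A linear objective on a quadrilateral contradicts~\cite[Theorem~2.1]{Grimmer2021}. Theorem~\ref{thm:log} recovers the substitution up to a logarithm for a point $\bar x_k$ computed from the oracle answers already collected, and this logarithm is necessary. Theorem~\ref{thm:norm} treats arbitrary norms and does not require a minimizer to exist.

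\paragraph{Outline.}
Section~\ref{sec:theorems} gives the model, the lifting theorems and the lower bounds. Section~\ref{sec:proofs} proves the lifting theorems. The appendices contain the examples behind the lower bounds.

\section{Rate Lifting Theorems}\label{sec:theorems}
Let $f\colon\RR^n\to\RR$ be convex and let $Q$ be closed and convex. We consider $f_*=\min_{x\in Q}f(x)$, with solution set $X_*\ne\emptyset$. An $\epsilon$-minimizer is a point $x\in Q$ with $f(x)\le f_*+\epsilon$. The starting point $x_0\in Q$ is fixed and $\Delta\ge f(x_0)-f_*$. Balls are closed, and norms are Euclidean unless stated otherwise.

Fix an integer $m\ge1$ and $\eta\in(0,1]$, and put $s=m+\eta$. For $L>0$, a function is \emph{$(L,s)$-smooth on $Q$} if it is $C^m$ on a neighborhood of $Q$ and, in operator norm,
\[
\|\nabla^mf(x)-\nabla^mf(y)\|\le L\|x-y\|^\eta\qquad\text{for all }x,y\in Q .
\]
Thus $s=2$ means a Lipschitz gradient and $s=3$ a Lipschitz Hessian. We omit nonsmooth Lipschitz objectives, for which~\eqref{eq:max} already works. The \emph{jet} of $f$ at $x$ is $(f(x),\nabla f(x),\dots,\nabla^mf(x))$. The function has \emph{$(\alpha,p)$-growth on $\Omega\subseteq Q$} if it attains its minimum over $Q$ and
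\[
f(x)\ge f_*+\alpha\,\dist(x,X_*)^p\qquad\text{for all }x\in\Omega .
\]
We assume $p\ge s$ throughout, as the proof of~\cite[Lemma~3.3]{Grimmer2021} implicitly does.

\subsection{Formalization of Rate Lifting for a Method's Own Iterates}
Fix $\epsilon>0$. Our assumptions on a method $\fom$ are adapted from~\cite{Grimmer2021}.
\begin{itemize}
\item[(A1)] From a random seed and the jets at $x_0,\dots,x_k$, the method measurably selects either the point $x_{k+1}\in Q$, or a pair $(y,t)$ with $t>0$ that defines the proximal step $x_{k+1}=\mathrm{argmin}_{x\in Q}\{f(x)+\|x-y\|_2^2/(2t)\}$.
\item[(A2)] For a fixed $x_*\in X_*$ and $D>0$, when $\fom$ is run on $f$, all iterates preceding the first $\epsilon$-minimizer almost surely lie in $B(x_*,D)$.
\item[(A3)] There are $L'>0$, $\delta\in[0,1)$, $\Omega\subseteq Q$ and a function $K\ge0$ with the following property. Let $h$ be convex and $(L',s)$-smooth on $Q$, with initial gap at most $\Delta$ and $(\alpha,p)$-growth on $\Omega$. Then for each $\epsilon'>0$, with probability at least $1-\delta$, the run on $h$ has an $\epsilon'$-minimizer $x_k$ of $h$ with $k\le K(\Delta,\epsilon',\alpha)$.
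\end{itemize}
In place of (A2) we can use a condition on $f$ alone.
\begin{itemize}
\item[(A2$'$)] For some $D>0$, every $x\in Q$ with $\dist(x,X_*)\ge D$ has $f(x)-f_*\ge\epsilon\,(\dist(x,X_*)/D)^p$.
\end{itemize}

\paragraph{On the Scope of (A1)--(A3).}
A method may ignore part of each jet or use its seed to corrupt it. Hence (A1) includes derivative-free and coordinate methods, as well as oracles with additive noise. Trial points and reported averages count as iterates. Each proof uses (A3) for one triple $(\Delta,\epsilon',\alpha)$, so the method may be tuned to that triple. In Theorems~\ref{thm:main} and~\ref{thm:growth} it may also be given $f_*$, because (A3) is applied only to a function with $\min_Qh=f_*$.

Put $S=\{x_*\}$ under (A2) and $S=X_*$ under (A2$'$). Define
\[
G_j=\sup\{\|\nabla^jf(x)\| : x\in Q,\ f(x)\le f_*+2\epsilon,\ \dist(x,S)\le2D\}.
\]
We assume these numbers are finite, which is automatic for bounded $S$. Omitting terms with $G_j=0$, set
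\begin{equation}\label{eq:hat}
\hat\epsilon=\min\Big\{\epsilon,\ \min_{1\le j\le m}L\,(\epsilon/G_j)^{s/j}\Big\}.
\end{equation}
If $m=1$ and $Q=\RR^n$, inequality~\eqref{eq:self} below gives $G_1^s\le4L\epsilon^\eta$, so $\epsilon/4\le\hat\epsilon\le\epsilon$.

In the next two theorems, $\gamma\in(0,1]$ is arbitrary and $c>0$ depends only on $s$.

\begin{theorem}\label{thm:main}
Let $f$ be $(L,s)$-smooth on $Q$. Suppose (A1)--(A3) hold with $L'=(1+\gamma)L$ and $\Omega=Q\cap B(x_*,D)$. With probability at least $1-\delta$, some iterate has $f(x_k)-f_*\le\epsilon$ with
\[
k\le K(\Delta,\epsilon,c\gamma\hat\epsilon/D^p).
\]
If $p=s$, it suffices that (A3) hold with $\Omega=Q$.
\end{theorem}

\begin{theorem}\label{thm:growth}
Let $f$ be $(L,s)$-smooth on $Q$. If $m\ge2$, assume $X_*$ is affine, for example a single point. Suppose (A1), (A2$'$) and (A3) hold with $L'=(1+\gamma)L$ and $\Omega=Q$. Then the conclusion of Theorem~\ref{thm:main} holds. In particular, if $f$ has $(\alpha,q)$-growth on $Q$ with $q>p$, we may take $D=(\epsilon/\alpha)^{1/q}$ and obtain
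\[
k\le K\big(\Delta,\epsilon,c\gamma\,\alpha^{p/q}\epsilon^{-p/q}\hat\epsilon\big).
\]
\end{theorem}

For example, take $s=p=2$, $\gamma=1$ and $K=O(\sqrt{L/\alpha}\log(\Delta/\epsilon))$. Without constraints, the method's own iterates reach accuracy $\epsilon$ within $O(\sqrt{LD^2/\epsilon}\log(\Delta/\epsilon))$ steps. With constraints the bound is
\begin{equation}\label{eq:example}
O\Big(\big(\sqrt{LD^2/\epsilon}+G_1D/\epsilon\big)\log(\Delta/\epsilon)\Big).
\end{equation}

For a second-order example, take $s=p=3$, $Q=\RR^n$ and $K=O((L/\alpha)^{2/7}\log(\Delta/\epsilon))$. This is the rate obtained by restarting an optimal method such as~\cite{KovalevGasnikov}. For fixed $f$ and $D$, the number $G_2$ stays bounded as $\epsilon\to0$. Taylor's formula for a step of length $\sqrt\epsilon$ against the gradient gives $G_1=O(\sqrt\epsilon)$. So $\hat\epsilon$ is at least of order $\epsilon^{3/2}$, and every method with this $K$ that satisfies (A2) has general rate $O(\epsilon^{-3/7}\log(1/\epsilon))$.

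\subsection{Improved Rate Lifting under Constraints and in General Norms}
Let $m=1$. The term $G_1D/\epsilon$ in~\eqref{eq:example} disappears if the upper models from all iterations are combined. Let $\Phi_k$ be the convex envelope on $\RR^n$ of $\min_{j\le k}\phi_j$, where
\[
\phi_j(x)=f(x_j)+\langle\nabla f(x_j),x-x_j\rangle+\tfrac Ls\|x-x_j\|^s .
\]
Let $\bar x_k$ minimize the coercive function $\Phi_k$ over $Q$. Computing it takes a convex subproblem but no further oracle calls. By comparison, the point $x_k'$ of~\cite{Grimmer2021} minimizes $\phi_k$ alone over $Q$.

\begin{theorem}\label{thm:log}
Let $m=1$ and let $f$ be $(L,s)$-smooth on $\RR^n$. Suppose $\fom$ is deterministic, is not given $f_*$, and satisfies (A1)--(A3) with $L'=2L$ and $\Omega=Q\cap B(x_*,D)$. Then $f(\bar x_k)-f_*\le\epsilon$ for every
\[
k\ge K\left(\Delta,\ \frac\epsilon2,\ \frac{\epsilon}{540\,(3D)^p\log(2+LD^s/\epsilon)}\right).
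\]
\end{theorem}

In the next theorem, distances are measured in an arbitrary norm and gradients in its dual norm.

\begin{theorem}\label{thm:norm}
Let $m=1$, let $f$ be $(L,s)$-smooth on $Q$, and let $\|\nabla f\|_*\le G$ at all $\epsilon$-minimizers. Suppose $\fom$ is not given $f_*$ and satisfies (A1) and (A3) with $L'\ge L+2G^s/\epsilon^\eta$. When $Q=\RR^n$, the value $L'=5L$ suffices. Assume either (A2) with $\Omega=Q\cap B(x_*,D)$, or (A2$'$) with $\Omega=Q$. With probability at least $1-\delta$, some iterate has $f(x_k)-f_*\le\epsilon$ with
\[
k\le K\big(\Delta,\epsilon/4,\epsilon/(16D^p)\big).
\]
Under (A2), $x_*$ may be any $\epsilon/4$-minimizer, and $f_*=\inf_Qf>-\infty$ need not be attained.
\end{theorem}

\subsection{Lower Bounds on Lifting and on Oracle Complexity}
Say that a finite set $Z\subset Q\cap B(x_*,D)$ \emph{caps growth at $\alpha_0$} if the following holds. No convex function that is $(L',s)$-smooth on $Q$ and shares the jets of $f$ on $Z$ has $(\alpha,p)$-growth on $Q\cap B(x_*,D)$ with $\alpha>\alpha_0$.

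Such a set limits every lifting theorem. Take a method satisfying (A1)--(A3), started in $Z$, and an integer $N$. Build a new method that first queries $Z$, waits in $Z$ for $N$ steps if the answers match $f$, and then runs the original method. It satisfies (A1)--(A3) with rate
\begin{equation}\label{eq:wait}
K(\Delta,\epsilon',\alpha)+|Z|+N\,\mathbf 1_{\{\alpha\le\alpha_0\}} .
\end{equation}
On $f$ it stays in $Z$ for at least $N$ steps, although~\eqref{eq:wait} is independent of $N$ for $\alpha>\alpha_0$. If $Z$ contains no $\epsilon$-minimizer, no coefficient above $\alpha_0$ can therefore be substituted.

\begin{theorem}\label{thm:sharp}
Let $L'\ge L$ and $D=3$. There is a constant $C$, depending only on $s$, $p$ and $L'/L$, for which the following examples exist. In each, $f$ is convex and $(L,s)$-smooth on $\RR^n$, and $Z$ has at most eight points, none an $\epsilon$-minimizer of $f$.
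\begin{itemize}
\item[(a)] For any $s$ and any prescribed value $0<\hat\epsilon\le\min\{\epsilon,L\}/C$ of~\eqref{eq:hat}, a linear $f$ on a polygon for which $Z$ caps growth at $C\hat\epsilon$. If $s=2$ and $\epsilon\le L/256$, the projected gradient steps from $Z$ with stepsize $1/L$ are not $\epsilon$-minimizers either.
\item[(b)] For $m\ge2$ and the same values of $\hat\epsilon$, a quadratic $f$ on $Q=\RR^2$ for which $Z$ caps growth at $C\hat\epsilon$.
\item[(c)] For $s=2$, $L'=(1+\gamma)L$ with $\gamma\in(0,1]$, and $\epsilon\le L/64$, a quadratic $f$ on $Q=\RR^2$ for which $Z$ caps growth at $152\gamma\epsilon$.
\item[(d)] For $m=1$ and $\epsilon\le L/64^s$, a linear $f$ on a compact $Q$ for which $Z$ caps growth at $C\epsilon/\log(L/\epsilon)$. Moreover, a second convex $(L,s)$-smooth function has the same jets on $Z$ and shares no $\epsilon$-minimizer with $f$.
\end{itemize}
\end{theorem}

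Appendix~\ref{app:sharp} gives the proof, and other values of $D$ follow by scaling. Parts (a) and (b) show that $\hat\epsilon$ is the right quantity in Theorem~\ref{thm:main}. Part (c) shows that for Lipschitz gradients the factor $\gamma$ is also right, so slack in $L$ is needed. In part (d), the waiting method receives identical answers on two problems with no common $\epsilon$-minimizer. Hence no rule for turning those answers into an output can remove the logarithm from Theorem~\ref{thm:log}.

Now apply part (a) to projected gradient descent, with $s=p=2$, $L'=L$, $\epsilon\le L/256$ and $C\hat\epsilon<\epsilon/D^2$. For large $N$ this contradicts~\cite[Theorem~2.1]{Grimmer2021}. The gap is in Lemma~3.3 there. A lower bound established only on feasible points is passed to a convex envelope whose values also depend on infeasible points. The counterexample concerns the meta-theorem and does not dispute the rate of any particular method listed in that paper.

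As in~\cite{Grimmer2021}, lifting also transfers oracle lower bounds to problems with growth. Appendix~\ref{app:lower} combines Theorem~\ref{thm:norm} with the hard instances of Guzm\'an and Nemirovski~\cite{GN2015} to prove the following.

\begin{corollary}\label{cor:lower}
Equip $\RR^n$ with the $\ell_r$ norm, $2\le r<\infty$, and let $Q=\Omega=[-2,2]^n$, $x_0=0$ and $s=p=2$. Consider a deterministic method that uses only values and gradients and satisfies (A3) with $L'=8rn$. At $\alpha=n^{-2/r}/512$,
\[
K(2,1/8,\alpha)\ge n=\left(\frac{L'}{4096\,r\alpha}\right)^{r/(r+2)} .
\]
\end{corollary}

For $r=\log n$, the $\ell_r$ and $\ell_\infty$ norms differ by at most a factor $e$. In high dimension, quadratic growth in $\ell_\infty$ therefore requires on the order of $(L'/\alpha)/\log(L'/\alpha)$ steps, which rules out square-root acceleration.

\section{Proofs of the Rate Lifting Theorems}\label{sec:proofs}
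Each proof builds a function $h$ with growth that the method cannot distinguish from $f$.

\begin{lemma}\label{lem:runs}
Fix the seed. Suppose a convex $h\ge f$ has the same jets as $f$ at the iterates $x_0,\dots,x_k$ of the run on $f$. Then the run on $h$ also begins with $x_0,\dots,x_k$.
\end{lemma}
\begin{proof}
By induction, both runs make the same selection in (A1). If a proximal step on $f$ produces $x_j$, then $x_j$ also solves the strictly convex proximal subproblem for $h$, since $h\ge f$ with equality at $x_j$.
\end{proof}

We also need to differentiate powers of $u_+=\max\{u,0\}$ when the derivatives of $u$ blow up near its zeros.

\begin{lemma}\label{lem:power}
Let $u$ be continuous on an open set $V$ and $C^m$ where it is positive. Let $E\subseteq V$ be convex, $w>0$ and $A\ge2$. Suppose that whenever $x,y\in E$, $u(x)>0$ and $\|x-y\|\le wu(x)/(2A)$,
\begin{align}
\|\nabla^ju(x)\|&\le Aw^{-j}u(x)^{1-j}\qquad(1\le j\le m),\label{eq:p1}\\
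\|\nabla^mu(x)-\nabla^mu(y)\|&\le Aw^{-s}u(x)^{1-s}\|x-y\|^\eta .\label{eq:p2}
\end{align}
For $0\le j\le m$, let $W_j=\nabla^j(u^s)$ where $u>0$, and $W_j=0$ elsewhere. Then for some $A'=A'(A,s)$ and all $x,y\in E$,
\[
\|W_j(x)\|\le A'w^{-j}u_+(x)^{s-j},\qquad\|W_m(x)-W_m(y)\|\le A'w^{-s}\|x-y\|^\eta .
\]
If~\eqref{eq:p1} holds on each closed ball in $V$, with constants depending on the ball, then $u_+^s$ is $C^m$ on $V$ with derivatives $W_j$.
\end{lemma}
\begin{proof}
By~\eqref{eq:p1} with $j=1$, the function $u_+$ is $A/w$-Lipschitz on $E$. Fix $x\in E$ with $\lambda=u(x)>0$. Consider $\tilde u(z)=u(x+w\lambda z)/\lambda$ on the convex set where $\|z\|\le1/(2A)$ and $x+w\lambda z\in E$. On that set,
\[
\tfrac12\le\tilde u\le\tfrac32,\qquad\|\nabla^j\tilde u\|\le2^mA,\qquad\|\nabla^m\tilde u(z)-\nabla^m\tilde u(0)\|\le A\|z\|^\eta .
\]
The chain rule writes $\nabla^j(\tilde u^s)$ as a sum of products of a power of $\tilde u$ with derivatives of $\tilde u$. The number of terms depends only on $j$. Every factor is bounded and differs from its value at $0$ by at most a constant times $\|z\|^\eta$. The same is therefore true of $\nabla^j(\tilde u^s)$, with a constant $A''=A''(A,s)$.

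Since $W_j(x+w\lambda z)=\lambda^{s-j}w^{-j}\nabla^j(\tilde u^s)(z)$, this proves the first bound, using only~\eqref{eq:p1}. It also proves the second when $\|x-y\|\le wu(x)/(2A)$. For the remaining pairs we may assume $u(x)\ge u(y)$, $u(x)>0$ and $\|x-y\|>wu(x)/(2A)$. Then
\[
\|W_m(x)-W_m(y)\|\le2A''w^{-m}u(x)^\eta\le2A''(2A)^\eta w^{-s}\|x-y\|^\eta .
\]

For the last claim, let $u(x)\le0$. The first bound gives $\|W_j(y)\|=O(\|y-x\|^{s-j})$ as $y\to x$. Hence $W_j$ has derivative zero at $x$ for $j<m$, and $W_m$ is continuous at $x$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:growth}}
We may assume $x_0$ is not an $\epsilon$-minimizer. Put
\[
a=\frac{f-f_*}{\epsilon},\qquad\rho=\frac{\dist(\cdot,S)}D,\qquad
v=\begin{cases}(2\rho-2)_+^s&\text{under (A2)},\\0&\text{under (A2$'$)},\end{cases}\qquad u=\rho-v-a .
\]
Let $P(t)=t_+^s$ for $t\le2$, continued affinely for $t\ge2$ with slope $T=s2^{s-1}$. Let $\kappa=c\gamma\hat\epsilon$ with $c\le1/T$, so that $T\kappa\le\epsilon$. The auxiliary objective is
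\begin{equation}\label{eq:h}
h=f+\kappa P(u)+T\kappa v .
\end{equation}
It does not depend on the trajectory, which is what permits randomization. We use three of its properties.

\begin{lemma}\label{lem:agree}
The function $h$ is convex and $h\ge f$. Almost surely, $h$ and $f$ have the same jets at all iterates of the run on $f$ that precede the first $\epsilon$-minimizer.
\end{lemma}
\begin{lemma}\label{lem:smooth}
If $c=c(s)$ is small enough, $h$ is $((1+\gamma)L,s)$-smooth on $Q$.
\end{lemma}
\begin{lemma}\label{lem:grow}
We have $\min_Qh=f_*$, and $h$ has $(\kappa/D^p,p)$-growth on $\Omega$, for each choice of $\Omega$ in the two theorems.
\end{lemma}

These lemmas imply both theorems. Since $h(x_0)=f(x_0)$, assumption (A3) applies to $h$. Let $K=K(\Delta,\epsilon,\kappa/D^p)$, and suppose the run on $f$ has no $\epsilon$-minimizer of index at most $K$. By Lemma~\ref{lem:runs}, the run on $h$ has the same iterates and the same gaps up to that index. So it fails too, and this event has probability at most $\delta$.

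The proofs of the lemmas use the following fact:
\begin{equation}\label{eq:active}
x\in Q\text{ and }u(x)>0\quad\Longrightarrow\quad u(x)\le\rho(x)<2\text{ and }0\le a(x)<2 .
\end{equation}
Indeed, $a,v\ge0$ on $Q$. If $\rho\ge2$, then $v\ge\rho$ under (A2) and $a\ge\rho^p\ge\rho$ under (A2$'$), so $u\le0$.

\subsubsection{Proof of Lemma~\ref{lem:agree}.}
Clearly $h\ge f$. The function $P$ is a supremum of affine functions with slopes $\lambda\in[0,T]$. Hence $h$ is a supremum of functions
\[
(1-\lambda\kappa/\epsilon)f+\lambda\kappa\rho+(T-\lambda)\kappa v+\text{constant},
\]
each of which is convex.

At an iterate preceding the first $\epsilon$-minimizer, $a>1$. Under (A2) we also have $\rho\le1$, so $u<0$ and the jet of $v$ vanishes. Under (A2$'$), either $\rho\le1<a$ or $1<\rho<\rho^p\le a$, so again $u<0$. In both cases $P(u)$ vanishes near the iterate.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:smooth}.}
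Here $C$ denotes constants depending only on $s$. Put $w=(\hat\epsilon/L)^{1/s}$. By~\eqref{eq:hat},
\begin{equation}\label{eq:w}
G_j/\epsilon\le w^{-j},\qquad L/\epsilon\le w^{-s}.
\end{equation}
We claim $w\le D$. A segment from $x_0$ to $S$ contains a point with $a=1$, and under either assumption this point has $\rho\le1$. Integrating $\nabla f$ from it to its projection onto $S$ gives $\epsilon\le G_1D$. Thus $w\le\epsilon/G_1\le D$.

For $x\notin S$ and $\|x-y\|\le D\rho(x)/2$, we have
\[
\|\nabla^j\rho(x)\|\le CD^{-j}\rho(x)^{1-j},\qquad
\|\nabla^m\rho(x)-\nabla^m\rho(y)\|\le CD^{-m-1}\rho(x)^{-m}\|x-y\| .
\]
For affine $S$, these follow by differentiating the square root of the quadratic $\dist(\cdot,S)^2$. For $m=1$ and any closed convex $S$, the vector $D\nabla\rho(x)$ is the normalization of $x-\mathrm{proj}_S(x)$. That map is nonexpansive, so the bounds hold with $C=2$. Since $\|x-y\|\le D\rho(x)$, the second bound is at most $CD^{-s}\rho(x)^{1-s}\|x-y\|^\eta$.

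Lemma~\ref{lem:power} therefore applies to $2\rho-2$ on $\RR^n$, with scale $D$. It shows that $v$ is $(CD^{-s},s)$-smooth on $\RR^n$ and that $\|\nabla^jv\|\le CD^{-j}$ where $\rho\le2$.

Next apply Lemma~\ref{lem:power} to $u$ with $E=Q$, scale $w$, and $V$ an open neighborhood of $Q$ on which $f$ is $C^m$. Since $u=0$ on $S$, the function $u$ is $C^m$ where it is positive. We check~\eqref{eq:p1} and~\eqref{eq:p2} term by term, using~\eqref{eq:active}. The bounds on $\rho$ suffice because $u\le\rho$ and $w\le D$. The bounds on $v$ suffice because $u<2$ and $w\le D$. The bounds~\eqref{eq:w} on $a$ suffice because $u<2$. Hence $W_m$ has H\"older constant $Cw^{-s}$ on $Q$.

On a closed ball in $V$, local Lipschitz continuity of $f$ bounds $|a|$, and hence $u_+$, by a multiple of $\rho$. Also $u$ and the derivatives of $a$ and $v$ are bounded there. So~\eqref{eq:p1} holds on the ball with some constants, and $u_+^s$ is $C^m$ on $V$.

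By~\eqref{eq:active}, the open set $\{u<2\}$ contains $Q$, and on it $P(u)=u_+^s$. Thus $h-f$ is $(C\kappa w^{-s},s)$-smooth on $Q$. As $C\kappa w^{-s}=Cc\gamma L$, it suffices to take $c\le1/C$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:grow}.}
On $S$ we have $h=f_*$. On $Q$, since $\epsilon\ge T\kappa$ and $P$ is $T$-Lipschitz,
\[
h-f_*\ge\kappa\big(P(\rho-v-a)+T(v+a)\big)\ge\kappa P(\rho).
\]
So the solution set of $h$ is $S$, and $h-f_*\ge\kappa\rho^s$ where $\rho\le2$. In particular $h-f_*\ge\kappa\rho^p$ where $\rho\le1$.

Under (A2), points with $\rho\ge2$ have $h-f_*\ge\kappa v\ge\kappa\rho^s$. This gives growth on all of $Q$ when $p=s$. Under (A2$'$), points with $\rho\ge1$ have $h-f_*\ge f-f_*\ge\kappa\rho^p$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:log}}
From now on $m=1$. We first record two standard facts. In any norm, suppose $U\ge0$ on $\RR^n$ satisfies $U(x+d)\le U(x)+\langle\nabla U(x),d\rangle+\frac Hs\|d\|^s$ for all $x,d$, as it does when $(H,s)$-smooth. Minimizing over $d$ gives
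\begin{equation}\label{eq:self}
\|\nabla U(x)\|_*^s\le(1+1/\eta)^\eta H\,U(x)^\eta\le2H\,U(x)^\eta .
\end{equation}

Second, suppose a convex $F\colon\RR^n\to\RR$ satisfies
\begin{equation}\label{eq:second}
F(x+d)+F(x-d)-2F(x)\le\tfrac Hs\|d\|^s\qquad\text{for all }x,d .
\end{equation}
Then $F$ is $(2H,s)$-smooth. Indeed, bounding $F(x-d)$ below by a subgradient inequality shows that $F$ is differentiable and has the upper model above. Now apply~\eqref{eq:self} to $F$ minus one of its tangent planes.

In the Euclidean norm, $\|x+d\|^s+\|x-d\|^s\le2(\|x\|^2+\|d\|^2)^{s/2}\le2\|x\|^s+2\|d\|^s$. Inequality~\eqref{eq:second} passes to infima. It also passes to convex envelopes, by shifting every point of a convex combination by $\pm d$, as in~\cite{ALM2018}. Consequently $\Phi_k$ is $(4L,s)$-smooth, and $\dist(\cdot,B)^s$ is $(8,s)$-smooth for each nonempty closed convex $B$.

Define
\[
\vartheta(t)=\min\{1,(2t-1)_+\},\qquad\chi(t)=\int_0^t\vartheta(\tau)^\eta\,d\tau .
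\]
The function $\chi$ is convex with slopes in $[0,1]$ and vanishes for $t\le1/2$. It equals $\vartheta(t)^s/(2s)$ for $t\le1$ and $t-1+1/(2s)$ for $t\ge1$.

\begin{lemma}\label{lem:flat}
In any norm, let $U$ be $(H,s)$-smooth on a convex set $E$, and let $b>0$. Suppose $\|\nabla U\|_*\le G$ on $E\cap\{U\le b\}$. Then $b\chi(U/b)$ is $(H+2G^s/b^\eta,s)$-smooth on $E$. If $E=\RR^n$ and $U\ge0$, it is $(5H,s)$-smooth.
\end{lemma}
\begin{proof}
The gradient is $\vartheta(U/b)^\eta\nabla U$, and $\vartheta(U/b)$ is $2G/b$-Lipschitz on $E$. Take $x,y\in E$ with $U(y)\le U(x)$. If $U(y)\ge b$, both gradients are those of $U$. Otherwise they differ by at most
\[
\|\nabla U(x)-\nabla U(y)\|_*+G\,\big|\vartheta(U(x)/b)-\vartheta(U(y)/b)\big|^\eta\le(H+2G^s/b^\eta)\|x-y\|^\eta .
\]
For the last claim,~\eqref{eq:self} allows $G^s=2Hb^\eta$.
\end{proof}

Now suppose, for a contradiction, that $k$ satisfies the bound in the theorem and $f(\bar x_k)>f_*+\epsilon$. Since $\Phi_k\ge f$, we have $\Phi_k>f_*+\epsilon$ on $Q$. The function $u=\Phi_k-f$ is nonnegative and $(5L,s)$-smooth, and it vanishes at $x_0,\dots,x_k$. These iterates therefore have gap above $\epsilon$, and by (A2) they lie in $B=B(x_*,D)$. Moreover,
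\[
\epsilon<u(x_*)\le\phi_0(x_*)-f_*\le LD^s .
\]

\subsubsection{Choosing a new minimizer.}
Put
\[
\Lambda=\log(2+LD^s/\epsilon)>1,\qquad\kappa=\frac{\epsilon}{90\Lambda},\qquad v=\frac{\epsilon}{16}\left(\frac{\dist(\cdot,B)}D\right)^s .
\]
Let $y$ minimize $f+v+\kappa\log(1+u/\epsilon)$ over $Q$. It exists because $v$ is coercive. Comparison with $x_*$ gives
\begin{equation}\label{eq:y}
f(y)-f_*+v(y)\le\kappa\Lambda=\epsilon/90 .
\end{equation}
Hence $\dist(y,B)\le D$, so $B\subseteq B(y,3D)$. Also $b:=u(y)\ge\epsilon/2$. Set $\theta=\kappa/(\epsilon+b)$, so that
\[
\theta\le1/90,\qquad\kappa/3\le\theta b\le\kappa .
\]
The first-order optimality condition at $y$ is also the optimality condition of the convex function $F=f+v+\theta u=(1-\theta)f+\theta\Phi_k+v$. Thus $y$ minimizes $F$ over $Q$.

\subsubsection{Adding growth.}
Define
\[
U=u+\frac b2\left(\frac{\|\cdot-y\|}{3D}\right)^s,\qquad h=f+v+\theta b\,\chi(U/b)\ \ge f .
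\]
The function $h$ is a supremum of convex functions $f+v+\lambda\theta U+\text{constant}$ with $\lambda\in[0,1]$, so it is convex. At $x_0,\dots,x_k$ we have $U\le b/2$ and the jet of $v$ vanishes. So $h$ and $f$ have the same jets there. By Lemma~\ref{lem:flat} and $\epsilon\le LD^s$, the H\"older constant of $\nabla h$ is at most
\[
L+\frac{\epsilon}{2D^s}+5\theta\Big(5L+\frac{4b}{D^s}\Big)\le L+\frac L2+\frac{25L+20L}{90}=2L .
\]
Since $U(y)=b$ and $\chi(t)\ge\chi(1)+t-1$, every $x\in Q$ has
\[
h(x)-h(y)\ge F(x)-F(y)+\frac{\theta b}2\left(\frac{\|x-y\|}{3D}\right)^s\ge\frac\kappa6\left(\frac{\|x-y\|}{3D}\right)^s .
\]
Thus $y$ minimizes $h$ over $Q$, and $h$ has $(\kappa/(6(3D)^p),p)$-growth on $Q\cap B$. This is the coefficient in the theorem.

By~\eqref{eq:y}, $f_*\le h(y)\le f_*+\epsilon/90+\kappa<f_*+\epsilon/2$. So $h$ has initial gap at most $\Delta$, and none of $x_0,\dots,x_k$ is an $\epsilon/2$-minimizer of $h$. Together with Lemma~\ref{lem:runs}, this contradicts (A3).\hfill$\square$

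\subsection{Proof of Theorem~\ref{thm:norm}}
Assume $x_0$ is not an $\epsilon$-minimizer. With $a=(f-f_*)/\epsilon$, set
\[
h=h_*+\epsilon\chi(a),\qquad h_*=f_*+\epsilon\big(1-\tfrac1{2s}\big).
\]
Then $h$ is convex, $h\ge f$, and $h=f$ wherever $a\ge1$. Its minimum over $Q$ is $h_*$, attained exactly on $Y=Q\cap\{a\le1/2\}$. Lemma~\ref{lem:flat} shows that $h$ is $(L',s)$-smooth on $Q$. Where $a\ge1$,
\begin{equation}\label{eq:far}
h-h_*\ge\epsilon(a-3/4)\ge\epsilon a/4 .
\end{equation}

Let $x\in Q\setminus Y$ lie within distance $D$ of an $\epsilon/4$-minimizer $z$. By convexity, $x+\lambda(z-x)\in Y$ for
\[
\lambda=\frac{a(x)-1/2}{a(x)-1/4}\le\min\{1,\,2\vartheta(a(x))\}.
\]
Therefore $\dist(x,Y)\le\lambda D$ and
\[
h(x)-h_*\ge\frac{\epsilon}{2s}\vartheta(a(x))^s\ge\frac{\epsilon}{16}\lambda^s\ge\frac{\epsilon}{16D^p}\dist(x,Y)^p .
\]
Under (A2), take $z=x_*$ to get growth on $\Omega$. Under (A2$'$), this covers all points with $\dist(x,X_*)\le D$. The others have $a\ge(\dist(x,X_*)/D)^p>1$, so~\eqref{eq:far} and $X_*\subseteq Y$ give the same bound.

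By~\eqref{eq:far}, a point with $a>1$ is not an $\epsilon/4$-minimizer of $h$. Lemma~\ref{lem:runs} now shows that failure on $f$ implies failure on $h$, and (A3) completes the proof.\hfill$\square$

\appendix
\section{The Examples for Theorem~\ref{thm:sharp}}\label{app:sharp}
In each example, $h$ is a convex function that is $(L',s)$-smooth on $Q$, attains its minimum there, and shares the jets of $f$ on $Z$. We write $\psi=h-f$ and use $x,y,z$ for scalar coordinates.

\paragraph{Part (a).}
Define $w$ by $\hat\epsilon=L(w/2)^s$ and put $\zeta=L'w^s$. For $C$ large enough, $w\le1/4$ and $\zeta<\epsilon/2$. Let
\[
f(x,y)=2\epsilon y/w,\quad Z=\{(\pm1,w)\},\quad e_0=(1/2,\zeta w/\epsilon),\quad Q=\mathrm{conv}(Z\cup\{0,e_0\}).
\]
Then $f_*=0$, $f=2\epsilon$ on $Z$, and~\eqref{eq:hat} has the prescribed value. Checking the four vertices shows that on $Q$,
\begin{equation}\label{eq:vertices}
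f\ge4\zeta x\qquad\text{and}\qquad f\ge2\epsilon(2|x|-1).
\end{equation}

Since $f$ is a tangent plane of $h$, the function $\psi$ is convex and nonnegative. For $|x|\le1$,
\[
0\le\psi(x,w-t)\le\max_\pm\psi(\pm1,w-t)=o(t^m)\qquad(t\downarrow0).
\]
So $\psi$ and its first $m$ vertical derivatives vanish on the top edge of $Q$. Taylor's formula along vertical segments gives $\psi\le\zeta$ on $Q$.

Every minimizer of $h$ thus has $f\le h\le h(0)\le\zeta$, and hence $x\le1/4$ by~\eqref{eq:vertices}. The point $e_0$ is at distance at least $1/4$ from these minimizers, and its gap is at most $3\zeta$. So $Z$ caps growth at $3\cdot4^p\zeta\le C\hat\epsilon$.

For $s=2$, a projected gradient step from $\xi\in Z$ minimizes $f+\frac L2\|\cdot-\xi\|^2$ over $Q$. Its length is at most $2\sqrt{\epsilon/L}\le1/8$. By~\eqref{eq:vertices}, it ends at a point with $f\ge3\epsilon/2$.

\paragraph{Parts (b) and (c).}
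Let
\[
f(x,y)=3\zeta x^2+2\epsilon y^2/w^2,\qquad Z=\{-1,0,1,2\}\times\{\pm w\},
\]
so that $f\ge2\epsilon$ on $Z$. We choose $w\le1/4$ and $\zeta$ so that $|\psi|\le\zeta$ on the four vertical segments joining points of $Z$.

For (b), define $w$ by $\hat\epsilon=L(w/4)^s$ and put $\zeta=L'w^s$. For $C$ large enough, $w\le1/4$ and $\zeta\le\epsilon/2$. Then $G_1=4\epsilon/w$, $G_2=4\epsilon/w^2$ and the other $G_j$ vanish, so~\eqref{eq:hat} has the prescribed value. Since $\nabla^mf$ is constant, Taylor's formula from the nearer endpoint gives $|\psi|\le\zeta$.

For (c), put $w=2\sqrt{\epsilon/L}$ and $\zeta=8\gamma\epsilon$. Then $\partial_yf=Ly$, and $f$ is $(L,2)$-smooth because $6\zeta\le L$. On each segment, the endpoint gradients force
\[
Lw-L'(w-y)\le\partial_yh\le-Lw+L'(w+y).
\]
Hence $|\partial_y\psi|\le2\gamma Lw$ and $|\psi|\le2\gamma Lw^2=\zeta$.

In both cases consider the convex function $\mu(x)=\inf_yh(x,y)$. For $x\in\{-1,0,1\}$, the signs of $\partial_yh(x,\pm w)$ place this infimum in $[-w,w]$. Therefore $|\mu(0)|\le\zeta$ and $2\zeta\le\mu(\pm1)\le4\zeta$. By convexity, all minimizers of $h$ have $|x|<1$, and $\mu\ge-6\zeta$ on $[-1,1]$. Since $h(2,0)\le13\zeta$, the point $(2,0)$ has gap at most $19\zeta$. Its distance from the minimizers is at least $1$, so $Z$ caps growth at $19\zeta$. This proves both parts.

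\paragraph{Part (d).}
Put $r=(\epsilon/L)^{1/s}\le1/64$ and $\zeta=2\epsilon/\log(1/r)$. On $R=[-1,1]\times[r,1]$, the function
\[
F(x,y)=\zeta\big(x^2+\log(1/y)\big)
\]
is strictly convex with values in $[0,4\epsilon]$. Choose $G>\max\{4\epsilon,\,3L',\,12L'\epsilon/\zeta\}$ and let
\[
Q=\{(x,y,z):(x,y)\in R,\ F(x,y)/G\le z\le1\},\quad f=Gz,\quad Z=\{(\pm1,r,F(1,r)/G)\}.
\]
Then $f_*=0$, $f>2\epsilon$ on $Z$, and $Q$ has diameter below $3$.

Again $\psi$ is convex and nonnegative, with zero jets on $Z$. Hence $\|\nabla\psi\|\le3L'<G$ on $Q$, and $h$ is strictly increasing in $z$. Its solution set is a convex subset of the graph of $F/G$, so it is a single point $\xi=(x,y,z)$.

Choose a point of $Z$ whose first coordinate differs from $x$ by at least $1$. Let $\xi_1$ be the midpoint of that point and $\xi$, and let $\xi_2$ be the point of the graph directly below $\xi_1$. Then $\|\xi_2-\xi\|\ge1/2$ and
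\[
\psi(\xi_2)\le\psi(\xi_1)+3L'\cdot4\epsilon/G\le\psi(\xi)+\zeta .
\]
The second coordinate of $\xi_2$ is at least $y/2$, so $f(\xi_2)\le f(\xi)+\zeta(1+\log2)$. Thus $h(\xi_2)-h(\xi)\le3\zeta$, and $Z$ caps growth at $3\cdot2^p\zeta=6s2^p\epsilon/\log(L/\epsilon)$.

Finally, $f_1=f+\frac Ls(y-r)_+^s$ is convex and $(L,s)$-smooth and has the jets of $f$ on $Z$. In particular $\min_Qf_1\le4\epsilon$. Any $\epsilon$-minimizer of $f$ has $y\ge\sqrt r$, and there
\[
f_1\ge\frac\epsilon s\big(r^{-1/2}-1\big)^s\ge7\epsilon .
\]
So it is not an $\epsilon$-minimizer of $f_1$.\hfill$\square$

\section{Application to Lower Bounds in $\ell_r$}\label{app:lower}
We prove Corollary~\ref{cor:lower} with a version of the resisting oracle in~\cite{GN2015}. For $i=0,\dots,n-1$, given $x_i$, choose an unused coordinate $j_i$ maximizing $|x_i(j_i)|$. Choose $\sigma_i=\pm1$ with $\sigma_ix_i(j_i)\ge0$. Define
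\[
l_i(x)=2+\sigma_ix(j_i)-i/n,\quad g_i=\max\{0,l_0,\dots,l_i\},\quad f_i(x)=\min_y\{g_i(y)+4n\|x-y\|_r^2\},
\]
and answer the query with the jet of $f_i$.

Each $g_i$ is convex and $1$-Lipschitz. Hence so is $f_i$, the minimum defining it is attained within distance $1/(4n)$ of $x$, and $g_i-1/(16n)\le f_i\le g_i$. The gradient of $\frac12\|\cdot\|_r^2$ is $(r-1)$-Lipschitz, and infimal convolution preserves this property. So $f_i$ is $(8n(r-1),2)$-smooth.

For $k>i$ we have $l_k(x_i)\le l_i(x_i)-1/n$. Thus $g_k=g_i$ on $B(x_i,1/(2n))$, and $f_k=f_i$ near $x_i$. All answers are therefore consistent with $f=f_{n-1}$. This function is nonnegative and vanishes at the vertex of $Q$ with $x(j_i)=-2\sigma_i$. Also $f(x_0)\le2$, and $f(x_i)>1/2$ for all $i<n$.

Apply Theorem~\ref{thm:norm} with $\epsilon=1/2$, $G=1$ and $D=4n^{1/r}$. Its requirement on $L'$ holds because $8n(r-1)+4\le8rn$. It gives a $1/2$-minimizer of index at most $K(2,1/8,n^{-2/r}/512)$, so this number is at least $n$.\hfill$\square$

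{\small
\begin{thebibliography}{99}
\bibitem{AllenZhuHazan} Z.~Allen-Zhu and E.~Hazan. Optimal black-box reductions between optimization objectives. \emph{NeurIPS}, 2016.
\bibitem{Azagra2013} D.~Azagra. Global and fine approximation of convex functions. \emph{Proc. London Math. Soc.}, 107, 2013.
\bibitem{ALM2018} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
\bibitem{Bolte2017} J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.}, 165, 2017.
\bibitem{Grimmer2019} B.~Grimmer. General convergence rates follow from specialized rates assuming growth bounds. arXiv:1905.06275, 2019.
\bibitem{Grimmer2021} B.~Grimmer. General H\"older smooth convergence rates follow from specialized rates assuming growth bounds. arXiv:2104.10196, 2021. Statements and numbering refer to the arXiv text.
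\bibitem{GN2015} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{KovalevGasnikov} D.~Kovalev and A.~Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. \emph{NeurIPS}, 2022.
\bibitem{Necoara2019} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175, 2019.
\bibitem{Nest1985} A.~Nemirovskii and Yu.~Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25, 1985.
\bibitem{RenegarGrimmer} J.~Renegar and B.~Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{Roulet2020} V.~Roulet and A.~d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30, 2020.
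\bibitem{WuGrimmer} Y.~Wu and B.~Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502, 2026.
\end{thebibliography}
}
\end{document}
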